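# PIECEWISE RELABELINGS: THE ENTRY LAYOUTS THAT PRESERVE MUON'S WORST-CASE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon orthogonalizes momentum in the layout of the parameter matrix, but the same update can be computed after any rearrangement of the entries. Some rearrangements keep its advantage over normalized SGD with momentum (nSGDM), and others destroy it. Which ones keep it? We study all entry permutations, in the worst case over spectrally smooth objectives, with exact gradients and deterministic methods. Our main result is an inverse theorem: a rearrangement that distorts the spectral norm by a factor $\kappa$ is covered by $O(\kappa^2)$ relabelings of rows and columns. The exponent is optimal. The number of relabelings needed therefore bounds the slowdown of exact-polar Muon from below, up to a constant. Together with one Schur-multiplier norm, it determines the slowdown up to a fixed power. Using the recent theorem on idempotent Schur multipliers, we obtain a classification: a family of layouts keeps the dimension-free rate if and only if each entry $(i,j)$ is moved by a relabeling selected through boundedly many tests $g(i)=h(j)$. The classification is unchanged for objectives with one stiff row or column. If the short side grows by at most a bounded factor, it is also unchanged for the best orthogonally equivariant method.

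## 1 INTRODUCTION

Muon (Jordan et al., 2024) is a momentum version of steepest descent in the spectral norm (Bernstein & Newhouse, 2024). On objectives that are smooth in this norm, its exact-polar form has a dimension-free stationarity rate (Pethick et al., 2025; Shen et al., 2025). SGD with momentum loses a factor of the matrix dimension on this class (Tao et al., 2026), and so does row-normalized Muon (Zhang & Lin, 2026). These comparisons keep the matrix layout fixed. Chang et al. (2026) vary it with Muse, which rearranges the momentum, orthogonalizes it, and undoes the rearrangement. In their language models, ordered reshapes outperform nSGDM, whereas random shuffles do not. They ask which properties of a representation account for the advantage. Their theory shows that row and column permutations leave the update unchanged, but it does not tell us which other permutations are safe. We take up the full question: **among all rearrangements of the entries, exactly which ones preserve Muon's dimension-free guarantee?**

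The worst-case cost of a rearrangement is governed by how much it distorts the spectral norm. This reduction is short, and it gives no description of the good layouts: distortion is a maximum over all matrices, and an $n\times n$ matrix has $(n^2)!$ rearrangements. The main task is to recover combinatorial structure from a norm inequality.

There is one evident way to build a layout of small distortion. Cut the matrix into a few pieces whose masks are bounded in spectral norm, and rename the rows and columns of each piece. We prove that every layout of small distortion arises in this way. Our contributions are as follows:

- **A sharp inverse theorem.** An entry permutation of distortion $\kappa$ is covered by $O(\kappa^2)$ relabelings, whose masks have norm at most $\sqrt\kappa$. Both exponents are optimal, and a polynomial converse holds (Section 3.1).

- **Complexity bounds for every layout.** With exact gradients and deterministic gradient-based schedules, these two quantities determine the worst-case complexity of exact-polar Muse up to a fixed power. Beating nSGDM by a factor $R$ requires a cover by $O(s/R)$ relabelings, where $s$ is the native short side (Section 3.2).

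- **A classification.** In the same setting, the dimension-free rate survives exactly for layouts computed by equality programs of bounded size. The argument also identifies all entry permutations that map the bounded operators on $\ell_2$ onto themselves (Section 3.3).

Section 4 applies these results to reshapes, local swaps, and shuffles. Appendix A relates them to earlier lower bounds and to Cohen's homomorphism theorem, and credits the tools we borrow.

## 2 A RELABELING FRAMEWORK FOR MATRIX REPRESENTATIONS

We write $\|\cdot\|_2$, $\|\cdot\|_*$, and $\|\cdot\|_F$ for the spectral, nuclear, and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. The map $\mathrm{Orth}$ replaces every nonzero singular value by one.

A **representation** is a map $T:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$, with $pq=mn=d$, that rearranges entries. Its input is *native* and its output is *represented*. Put $s=\min(m,n)$ and $s_T=\min(p,q)$. We do not require $p\le q$, so $T^{-1}$ is also a representation. Define

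$$\|T\|=\max_{\|X\|_2\le1}\|T(X)\|_2,\qquad \kappa(T)=\|T\|\,\|T^{-1}\|.$$

We call $\kappa(T)$ the **distortion**. Both of its factors are at least one. Since $T^{-1}$ is the adjoint of $T$,

$$\|T\|=\max_{\|Y\|_*\le1}\|T^{-1}(Y)\|_*, \tag{1}$$

and a rank-one $Y$ attains the maximum.

### 2.1 OBJECTIVES AND SPECTRAL METHODS

Let $G_t=\nabla f(W_t)$ and $D_T(M)=T^{-1}(\mathrm{Orth}(T(M)))$. Starting from $W_1=M_0=0$, **Muse** iterates

$$M_t=\alpha_tM_{t-1}+(1-\alpha_t)G_t,\qquad W_{t+1}=W_t-\eta_tD_T(M_t),$$

with $\eta_t>0$ and $\alpha_t\in[0,1)$. The identity representation gives Native Muon. The single-row representation, Vector, gives nSGDM.

**Assumption 2.1.** *The objective is differentiable, $f(0)-\inf f\le\Delta$, and $\|\nabla f(W+V)-\nabla f(W)\|_*\le L\|V\|_2$ for all $W,V$.*

The row-block condition of Chang et al. (2026, Assumption 3.4), if it holds everywhere, implies this smoothness with $L=\sum_j|I_j|L_j+s\varepsilon$ in their notation. We also use a narrower class modeled on their controlled experiments. A **line** is a row or a column. For a set $S$ of entries, $X_S$ denotes $X$ with all other entries set to zero.

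**Assumption 2.2** (One stiff line). *The objective is differentiable, $f(0)-\inf f\le\Delta$, and some native line $x$ satisfies, for all $W,V,Z$,*

$$|\langle\nabla f(W+V)-\nabla f(W),Z\rangle|\le\frac L2\|V_x\|_F\|Z_x\|_F+\frac{L}{2s}\|V\|_F\|Z\|_F.$$

Assumption 2.2 implies Assumption 2.1. Throughout, the accuracy satisfies $0<\epsilon^2\le L\Delta/32$. A *schedule* chooses $\eta_t,\alpha_t$ deterministically from $T,L,\Delta,\epsilon$ and the gradients seen so far. Let $K_T$ be the least $K$ for which some schedule guarantees

$$\min_{t\le K}\|\nabla f(W_t)\|_*\le\epsilon \tag{2}$$

for every $f$ satisfying Assumption 2.1.

More generally, a **spectral method in representation $T$** is a deterministic rule

$$T(W_{t+1})=\Psi_t(T(G_1),\dots,T(G_t)),\qquad W_1=0,$$

where $\Psi_t(O_1Y_1O_2,\dots,O_1Y_tO_2)=O_1\Psi_t(Y_1,\dots,Y_t)O_2$ for all orthogonal $O_1,O_2$. Examples include exact-polar and Newton–Schulz Muse, nSGDM, and Shampoo (Gupta et al., 2018), each with prescribed coefficients. A spectral method *with function values* may also use $f(W_1),\dots,f(W_t)$. This permits line searches, with each trial counted as an iteration.

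### 2.2 RELABELINGS, MASKS, AND EQUALITY PROGRAMS

Each entry lies on two native lines $i,j$ and two represented lines $r,c$. Either pair determines it.

A **relabeling** $\sigma$ is a partially defined injection from native lines to represented lines. It may send rows to columns. An entry *agrees* with $\sigma$ if $\{\sigma(i),\sigma(j)\}=\{r,c\}$, and $S_\sigma$ is the set of such entries. The **mask norm** of a set $S$ is its Schur-multiplier norm, $\gamma(S)=\max_{\|X\|_2\le1}\|X_S\|_2$. Our two invariants are

$$N(T)=\min\{N:\ S_{\sigma_1}\cup\dots\cup S_{\sigma_N}\text{ contains every entry}\},\qquad \gamma(T)=\max_\sigma\gamma(S_\sigma).$$

We call $N(T)$ the **cover number**.

A **$k$-test program** consists of integer-valued functions $g_1,\dots,g_k$ of the native row, integer-valued functions $h_1,\dots,h_k$ of the native column, and one relabeling for each string in $\{0,1\}^k$. It *computes* $T$ if every entry $(i,j)$ agrees with the relabeling indexed by the outcomes of the tests $g_l(i)=h_l(j)$.

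## 3 REPRESENTATION STRUCTURE AND WORST-CASE PROGRESS

We first relate distortion to the two invariants. We then convert this relation into iteration bounds and derive the classification.

### 3.1 SMALL DISTORTION FORCES A SMALL COVER

**Theorem 3.1.** *Every representation $T$ satisfies*

$$N(T)\le 52800\,\kappa(T)^2,\qquad \gamma(T)^2\le\kappa(T)\le 9\,N(T)^4\gamma(T)^2. \tag{3}$$

See Appendix B for the proof.

**Remark 3.1.** *The first inequality is the main one, and Vector attains its order. Its exponent matters for the comparison with nSGDM. Greedy coloring covers any permutation of an $n\times n$ array by $4n$ relabelings, while Vector has $\kappa^2=n$. The theorem thus gives nontrivial structure as soon as the distortion falls a sufficient constant factor below that of Vector.*

The proof first covers each line by a few lines of the other layout. By itself, this gives only $N\lesssim\kappa^4$. The noncommutative Khintchine inequality and convex duality then supply weights that control the row and column of an entry jointly. A two-stage coloring rounds these weights to relabelings with no logarithmic loss.

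### 3.2 ITERATION COMPLEXITY THROUGH COVER NUMBER AND MASK NORM

**Theorem 3.2.** *Under Assumption 2.1, for every representation $T$ and $0<\epsilon^2\le L\Delta/32$,*

$$\max\{N(T),\gamma(T)^4\}\,\frac{L\Delta}{\epsilon^2}\ \lesssim\ K_T\ \lesssim\ N(T)^8\gamma(T)^4\,\frac{L\Delta}{\epsilon^2}. \tag{4}$$

*If a spectral method in representation $T$, without function values, guarantees (2), then*

$$K\ \gtrsim\ \sqrt{s/s_T}\,\max\{N(T)^{1/2},\gamma(T)^2\}\,\frac{L\Delta}{\epsilon^2}. \tag{5}$$

See Appendix C for the proof. The lower bounds hold in the given dimensions and at every admissible accuracy. The proof also gives $K_T\asymp sL\Delta/\epsilon^2$ for nSGDM, which leads to the following conclusion.

**Claim 1.** Under Assumption 2.1, Muse can be $R$ times faster than nSGDM in the worst case only if $O(s/R)$ relabelings cover its representation.

### 3.3 CLASSIFICATION OF DIMENSION-FREE REPRESENTATIONS

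Let $\mathcal T$ be a family of representations of arbitrary sizes. A class of methods has a **dimension-free rate** on $\mathcal T$ if there is a constant $C$ with the following property. For every $T\in\mathcal T$ and all admissible $L,\Delta,\epsilon$, some method in the class guarantees (2) with $K\le CL\Delta/\epsilon^2$.

**Theorem 3.3.** *The following are equivalent.*

1. *Muse has a dimension-free rate on $\mathcal T$ under Assumption 2.1.*
2. *Muse has a dimension-free rate on $\mathcal T$ under Assumption 2.2.*
3. *$\kappa(T)$ is bounded on $\mathcal T$.*
4. *$N(T)$ and $\gamma(T)$ are bounded on $\mathcal T$.*
5. *For some $k$, every $T\in\mathcal T$ is computed by a $k$-test program.*

*If $s_T/s$ is bounded on $\mathcal T$, they are also equivalent to:*

6. *Spectral methods with function values have a dimension-free rate on $\mathcal T$ under Assumption 2.1.*

See Appendix D for the proof. The step from 4 to 5 uses the theorem of Beke et al. (2026) on idempotent Schur multipliers.

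**Remark 3.2.** *Since $s_T\le\sqrt{mn}$, the ratio $s_T/s$ is bounded whenever the native aspect ratios are bounded, as in attention and MLP blocks. In that case, changing the spectral method cannot restore a dimension-free rate to a layout that fails condition 5.*

The structural statement also holds for infinite matrices.

**Corollary 3.4.** *A permutation of $\mathbb N\times\mathbb N$ maps the matrices of bounded operators on $\ell_2$ onto themselves if and only if it is computed by a $k$-test program for some finite $k$.*

**Claim 2.** With exact gradients and deterministic schedules, the layouts that keep Muon's dimension-free rate are the piecewise relabelings with boundedly many equality tests. Objectives with one stiff row or column already exclude every other family.

## 4 RESHAPES, LOCAL SWAPS, AND SHUFFLES

### 4.1 ORDERED RESHAPING AND THE VECTOR ENDPOINT

Consider a row-major reshape with $n=n_0w$ and $q=q_0w$, where $n_0,q_0$ are coprime. Write the position of an entry as $In_0q_0w+tw+k$, with $0\le t<n_0q_0$ and $0\le k<w$. For fixed $t$, the index $I$ names the row and $k$ names the column in both layouts. The reshape therefore moves $n_0q_0$ submatrices by one relabeling each, and membership in a submatrix is one equality test.

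Any fixed ratio $q/n$ thus satisfies condition 5. The Square shapes listed by Chang et al. (2026) have $q/n\in\{1,2,1/2,3/4\}$. Entry order need not be preserved: an arbitrary permutation of the diagonal entries needs only the test $i=j$.

For Vector, $\|T\|=\sqrt s$ and $\|T^{-1}\|=1$, and $\gamma(T)=1$. A relabeling sends at most one native line to the single represented row, so $N(T)=s=\kappa(T)^2$. The dependence on $N$ in the lower bound of (4) is therefore tight.

### 4.2 SWAPS OF ADJACENT ENTRIES

Let $H$ be an $n\times n$ Hadamard matrix with at least half of its entries equal to $+1$. On $n\times2n$ matrices, let $T$ exchange entries $(i,2j-1)$ and $(i,2j)$ whenever $H_{ij}=1$. The set $S$ of moved entries is the agreement set of the relabeling that exchanges all column pairs. The identity covers the rest, so $N(T)\le2$.

Place $H/\sqrt n$ in the odd columns of $X$ and zeros elsewhere. Then $\|X\|_2=1$ and $\|X_S\|_2\ge\sqrt n/2$. Hence $\sqrt n/2\le\gamma(T)\le\|T\|\le\sqrt n$, and (4) gives

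$$K_T\asymp\gamma(T)^4\,\frac{L\Delta}{\epsilon^2}\asymp n^2\,\frac{L\Delta}{\epsilon^2}.$$

The dependence on $\gamma$ is tight as well. This layout preserves the shape, keeps every entry in its row, and moves no entry by more than one position. Its worst-case complexity is nevertheless of order $n$ times that of nSGDM.

### 4.3 UNIFORM ENTRY SHUFFLING

A permutation of an $n\times n$ array is determined by a cover and by one index into the cover for each entry. At most $(2n+1)^{n^2/2}(n/4)^{n^2}$ permutations therefore have $N(T)\le n/4$. Since $(n^2)!\ge(n^2/e)^{n^2}$, a uniform shuffle satisfies

$$\mathbb P\{N(T)\le n/4\}\le(4/n)^{n^2/2}.$$

Outside this event, (4) shows that it improves on the worst-case complexity of nSGDM by at most a constant factor.

## 5 DISCUSSION

We characterized the entry layouts that preserve Muon's dimension-free rate. A layout can fail by needing too many relabelings or by applying them on masks of large norm. Section 4 shows that each failure occurs without the other, and Theorem 3.3 shows that there is no third kind.

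The optimization results concern worst-case complexity for one matrix, with exact gradients and deterministic methods. The hard objectives depend on the layout and the method. The results therefore do not rank validation losses within the good class, such as those of Native and Square. For Newton–Schulz updates we prove only lower bounds. The best exponent of $N(T)$ in the upper bound of (4) remains open.

## APPENDIX

## A MORE RELATED WORK

► **Lower bounds for Muon variants.** Tao et al. (2026) and Zhang & Lin (2026) prove tight bounds for particular algorithms in the native layout. Lemma C.2 adapts the constant-gradient construction of Zhang & Lin. Its one-dimensional core, including the logarithmic bound with function values, is of the kind studied by Chewi et al. (2023).

► **Homomorphisms and idempotents.** Cohen (1960) showed that homomorphisms of abelian group algebras are induced by piecewise affine maps. Ilie & Spronk (2005) extended this to completely bounded homomorphisms of Fourier algebras of amenable groups. Corollary 3.4 is an analogue for entrywise multiplication of matrices. It assumes only boundedness, so transposed pieces must be allowed. Beke et al. (2026) classify bounded masks, and Davidson & Donsig (2007) classify the patterns on which every bounded array is a Schur multiplier. These results concern maps that leave entries in place, whereas Theorem 3.1 concerns maps that move them. Mingo et al. (2020) study the limiting distribution of a random unitary matrix after its entries are permuted.

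► **Tools.** The separation step in Lemma B.3 follows the pattern of Grothendieck–Pietsch factorization. The dyadic intervals in Lemma B.4 come from Kraft's prefix codes, and their two-sided use resembles the conversion theorem of Bennett et al. (1998).

## B PROOF OF THEOREM 3.1

A *link* is a pair consisting of a native line and a represented line. Two distinct links *clash* if they share a line. A relabeling is thus a set of links with no clash. An entry $e$ always has native row $i$, native column $j$, represented row $r$, and represented column $c$.

### B.1 Masks and the converse bound

**Lemma B.1.** *If $S\subseteq S_\sigma$, then $\|T(X_S)\|_2=\|X_S\|_2$, and $S$ has the same mask norm in both layouts. Moreover, $\gamma(T)\le\min\{\|T\|,\|T^{-1}\|\}$.*

*Proof.* The matrix $\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ is indexed by lines and has norm $\|X\|_2$. Renaming lines by $\sigma$ turns the nonzero part of $\widehat{X_S}$ into that of $\widehat{T(X_S)}$. This proves the first assertion.

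Given a represented matrix $Y$, set $X_{ij}=\widehat Y_{\sigma(i)\sigma(j)}$, with zeros where $\sigma$ is undefined. Apart from zero lines, $X$ is a submatrix of $\widehat Y$, so $\|X\|_2\le\|Y\|_2$. Also $T(X_S)=Y_S$. The represented mask norm is therefore at most the native one, and symmetry gives equality.

Give the native lines independent uniform signs $\theta_x$. Put $\theta'_{\sigma(x)}=\theta_x$, and put $\theta'_v=0$ outside the range of $\sigma$. The represented matrix with entries $\theta'_r\theta'_c\theta_i\theta_jX_{ij}$ has norm at most $\|T\|\|X\|_2$. Its expectation is $T(X_{S_\sigma})$. Hence $\gamma(S_\sigma)\le\|T\|$, and symmetry gives the other bound. □

In particular, $N$, $\gamma$, and $\kappa$ are unchanged when $T$ is replaced by $T^{-1}$.

**Lemma B.2.** *Both $\|T\|$ and $\|T^{-1}\|$ are at most $3N(T)^2\gamma(T)$.*

*Proof.* Take a cover $\sigma_1,\dots,\sigma_N$, and let $\mathcal B$ be the union of its links. Label each link by the first relabeling that contains it. Let $E_1$ consist of the entries with $\{i,r\},\{j,c\}\in\mathcal B$, and let $E_2$ consist of those with $\{i,c\},\{j,r\}\in\mathcal B$. Every entry lies in $E_1\cup E_2$.

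The row–row links labeled $k$ and the column–column links labeled $l$ together form a relabeling. As $(k,l)$ varies, their agreement sets partition $E_1$. Lemma B.1 gives $\|T(X_{E_1})\|_2\le N^2\gamma(T)\|X\|_2$. The row–column and column–row links give the same bound for $E_2$.

Each line belongs to at most $N$ links of $\mathcal B$. An entry of $E_1\cap E_2$ on that line is determined by two of these links, so the line contains at most $N^2$ such entries. The spectral norm is at most the largest absolute row or column sum. Hence $\|T(X_{E_1\cap E_2})\|_2\le N^2\|X\|_2$. Inclusion–exclusion and $\gamma(T)\ge1$ bound $\|T\|$, and symmetry bounds $\|T^{-1}\|$. □

### B.2 From norm bounds to weights

Consider weights $\omega(\ell'\mid\ell)\ge0$, defined for lines $\ell,\ell'$ in different layouts, with $\sum_{\ell'}\omega(\ell'\mid\ell)\le1$ for every $\ell$. Within an entry, each of the four lines $\ell$ *points* to whichever of the entry's two lines $\ell'$ in the other layout has the larger $\omega(\ell'\mid\ell)$. Ties are broken arbitrarily. This number is the weight of the pointer. We call $\omega$ a **$Q$-pointer system** if, in every entry, any two of the four pointer weights have product at least $1/Q$.

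We use the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991), with the constant of Haagerup & Musat (2007, Theorem 2.11). For matrices $A_1,\dots,A_k$ of a common size and independent uniform signs $\theta_l$, there are decompositions $A_l=B_l+B_l'$ such that

$$\big\|[B_1,\dots,B_k]\big\|_*+\big\|[B'_1;\dots;B'_k]\big\|_*\le\sqrt3\,\mathbb E\Big\|\sum_l\theta_lA_l\Big\|_*. \tag{6}$$

Commas denote horizontal concatenation and semicolons vertical concatenation. The real rectangular case follows from the complex square case by padding with zeros, compressing, and taking real parts.

**Lemma B.3.** *Every representation has a $400\kappa(T)^2$-pointer system.*

*Proof.* Put $a=\|T\|^2$, $b=\|T^{-1}\|^2$, and $\kappa=\sqrt{ab}$. By symmetry, assume $b\le a$.

**Line covers.** Suppose a represented line contains $k$ entries, no two on a common native line. Their indicator matrix has native norm $1$ and represented norm $\sqrt k$, so $k\le a$. By König's theorem, the entries of each represented line $v$ are covered by a set $C_v$ of at most $a$ native lines. Likewise, the entries of each native line $x$ are covered by a set $C_x$ of at most $b$ represented lines.

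**A convex problem.** For a nonnegative function $z(x,v)$ on links and an entry $e$, write

$$z_r(e)=z(i,r)+z(j,r),\qquad z_c(e)=z(i,c)+z(j,c).$$

The set $\mathcal Z=\{z\ge0:\ z_r(e)z_c(e)\ge1\text{ for all }e\}$ is convex. We will find $z\in\mathcal Z$ with

$$\sum_xz(x,v)<5\kappa\quad\text{for every represented line }v. \tag{7}$$

**An averaged solution.** Fix a strictly positive probability vector $\mu$ on represented lines. Let $Y$ be the rank-one matrix $Y_{rc}=\sqrt{\mu_r\mu_c}$. Then $\|Y\|_*\le1/2$. Let $A_c$ be the image under $T^{-1}$ of $Y$ restricted to column $c$. Column signs do not change $\|Y\|_*$, so (1) gives $\|\sum_c\theta_cA_c\|_*\le\sqrt a/2$ for all signs. Apply (6).

If a matrix $Z$ has singular value decomposition $\sum_k\lambda_ku_kv_k^\top$, Cauchy–Schwarz gives

$$Z_{ll'}^2\le\Big(\sum_k\lambda_ku_{kl}^2\Big)\Big(\sum_k\lambda_kv_{kl'}^2\Big).$$

The first factors sum over $l$ to $\|Z\|_*$, as do the second factors over $l'$. Applying this to the two concatenations in (6) gives nonnegative numbers with

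$$B_c(i,j)^2\le y_i\,\zeta(j,c),\qquad B'_c(i,j)^2\le y_j\,\zeta(i,c).$$

The sum of all $y_x$ and the sum of all $\zeta(x,c)$ are each at most $\sqrt{3a}/2$. Since $A_c(i,j)=\sqrt{\mu_r\mu_c}$ at the entry $e$, Cauchy–Schwarz yields $\mu_r\mu_c\le(y_i+y_j)\zeta_c(e)$.

Repeat the argument with represented rows to define $\zeta(x,r)$, and add the two vectors $y$. Every entry then satisfies

$$\mu_r\mu_c\le(y_i+y_j)\min\{\zeta_r(e),\zeta_c(e)\},\qquad \sum_xy_x\le\sqrt{3a},\qquad \sum_{x,v}\zeta(x,v)\le\sqrt{3a}. \tag{8}$$

Now set

$$w(x,v)=\sqrt b\,\zeta(x,v)+\frac{y_x}{\sqrt b}\,\mathbf 1\{v\in C_x\}.$$

Its total is at most $2\sqrt3\,\kappa$. Each of $C_i$ and $C_j$ contains $r$ or $c$, so $w_r(e)+w_c(e)\ge(y_i+y_j)/\sqrt b$. By (8),

$$\mu_r\mu_c\le\big(w_r(e)+w_c(e)\big)\min\{w_r(e),w_c(e)\}\le2w_r(e)w_c(e).$$

Therefore $z(x,v)=\sqrt2\,w(x,v)/\mu_v$ lies in $\mathcal Z$ and satisfies

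$$\sum_v\mu_v\sum_xz(x,v)\le2\sqrt6\,\kappa<4.9\,\kappa. \tag{9}$$

**Separation.** Suppose no $z\in\mathcal Z$ satisfies (7). The vectors $(\sum_xz(x,v))_v$ then form a convex set disjoint from the open orthant of vectors with all coordinates below $5\kappa$. Separation gives a probability vector $\mu^0$ with $\sum_v\mu^0_v\sum_xz(x,v)\ge5\kappa$ throughout $\mathcal Z$. Any strictly positive probability vector $\mu\ge0.99\mu^0$ contradicts (9).

**The weights.** Take $z\in\mathcal Z$ satisfying (7), and define

$$\omega(v\mid x)=\frac{\mathbf 1\{v\in C_x\}}{b},\qquad \omega(x\mid v)=\min\Big\{\frac1b,\ \frac{z(x,v)}{10\kappa}+\frac{\mathbf 1\{x\in C_v\}}{2a}\Big\}.$$

The weights at each line sum to at most one. Every native pointer has weight $1/b$, and every pointer has weight at least $1/(2a)$. Two pointers therefore have product at least $1/(2\kappa^2)$ if either has weight $1/b$. Otherwise they are the two represented pointers, and neither is truncated by the minimum. Their product is then at least $z_r(e)z_c(e)/(20\kappa)^2\ge1/(400\kappa^2)$. □

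### B.3 From weights to relabelings

**Lemma B.4.** *Given a $Q$-pointer system, any finite set of entries is covered by at most $132Q$ relabelings.*

*Proof.* The four pointers of an entry either form a directed four-cycle or include two lines that point to each other.

**Four-cycles.** Start at a line $\ell$ of such an entry and follow two pointers, $\ell\to\ell'\to\ell''$. The lines $\ell,\ell''$ determine the entry, and $\omega(\ell'\mid\ell)\,\omega(\ell''\mid\ell')\ge1/Q$. These products sum over $(\ell',\ell'')$ to at most one. Each line therefore contains at most $Q$ four-cycle entries. Greedily color them with at most $4Q$ colors so that entries of one color share no line in either layout. One relabeling covers each color.

**Mutual pointers.** For each remaining entry $e$, choose two lines that point to each other. They form its *first link* $\lambda_1(e)$, and the other two lines form its *second link* $\lambda_2(e)$. Split the entries into four types, according to whether each line of the first link is a row or a column. Within one type, no line occurs in both a first link and a second link. We cover each type by fewer than $32Q$ relabelings.

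**Intervals for first links.** For a first link $\lambda=\{x,v\}$, put $\omega_\lambda=\min\{\omega(x\mid v),\omega(v\mid x)\}$. Then $\omega_\lambda\ge1/Q$, and these numbers sum to at most one at each line. We assign dyadic intervals $P_\lambda\subset[0,1)$ with

$$\omega_\lambda/4<|P_\lambda|\le\omega_\lambda/2,$$

so that clashing links receive disjoint intervals. Proceed by decreasing length. When $\lambda$ is reached, the intervals of earlier clashing links have total length at most $1-\omega_\lambda<1$. Each is a union of dyadic intervals of the required length, so one interval of that length is free.

**Counting items.** Call the pair $(\lambda_2(e),P_{\lambda_1(e)})$ the *item* of $e$. Different entries may have the same item. Fix a line $\ell$ and a dyadic interval $P$. We claim that

$$\#\{\text{items }(\lambda',P'):\ \ell\in\lambda',\ P'\subseteq P\}\le8Q|P|. \tag{10}$$

Choose an entry $e'$ with item $(\lambda',P')$, and let $\ell$ point to $\ell'$ in $e'$. The pair $(\ell',P')$ determines the item, as follows. The type tells us which link of $e'$ contains $\ell'$.

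- If it is the second link, then $\lambda'=\{\ell,\ell'\}$.
- If it is the first link, that link is the unique first link through $\ell'$ with interval $P'$. Its other line and $\ell$ are the two lines of $e'$ in one layout, so they determine $e'$.

The pointer condition gives $\omega_{\lambda_1(e')}\,\omega(\ell'\mid\ell)\ge1/Q$, and hence $|P'|>1/(4Q\omega(\ell'\mid\ell))$. By summing a geometric series, $P$ has at most $8Q|P|\,\omega(\ell'\mid\ell)$ dyadic subintervals this long. Summing over $\ell'$ proves (10).

**Coloring items.** Let $\Lambda$ be a power of two with $16Q\le\Lambda<32Q$. The colors are the multiples of $1/\Lambda$ in $[0,1)$. Every interval $P$ in use has length above $1/(4Q)$, so it contains exactly $\Lambda|P|$ colors.

Process the items by increasing interval length. Give $(\lambda,P)$ a color in $P$ that differs from the colors of earlier items whose links clash with $\lambda$. An earlier item with a color in $P$ has its interval inside $P$. Apply (10) to both lines of $\lambda$, noting that the current item is among those counted. Fewer than $16Q|P|\le\Lambda|P|$ colors are forbidden, so a color is available.

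Give each entry the color of its item. The first links of one color do not clash, because their intervals intersect. The second links do not clash, by construction. Together they form a relabeling with which every entry of that color agrees.

In total we have used at most $4Q+4\cdot32Q=132Q$ relabelings. □

*Proof of Theorem 3.1.* Lemmas B.3 and B.4 give $N(T)\le132\cdot400\,\kappa(T)^2$. Lemmas B.1 and B.2 give the other inequalities. □

## C PROOF OF THEOREM 3.2

### C.1 Gradients with inefficient updates

Let $\mathsf n(X)$ be either $\|X\|_2$ or the largest Euclidean norm of a native line of $X$. For $G\ne0$, define

$$\beta=\max_{\|U\|_2\le1}\mathsf n(T^{-1}(U)),\qquad \rho(G)=\frac{\langle G,D_T(G)\rangle}{\|G\|_*\,\mathsf n(D_T(G))}.$$

The ratio $\rho(G)$ is positive and invariant under positive scaling. For the spectral norm, $\beta=\|T^{-1}\|$ and $\rho(G)\le1$. A *contraction* has spectral norm at most one. A *partial isometry* has all singular values in $\{0,1\}$.

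**Lemma C.1.**

*(a) For either choice of $\mathsf n$, some $G$ has $1/\rho(G)\gtrsim\|T\|\beta$.*

*(b) For the spectral norm, some $G$ with $T(G)$ a partial isometry has $1/\rho(G)^2\gtrsim\sqrt{s/s_T}\,\kappa(T)$.*

*Proof.* **Combining two witnesses.** Suppose seminorms $n_1,n_2$ satisfy $n_1(Y_1)\ge1$ and $n_2(Y_2)\ge1$. Then both seminorms are at least $1/3$ at one of $Y_1$, $Y_2$, and $(Y_1+Y_2)/2$. Indeed, if the first two fail, the triangle inequality gives the third.

If $Y_1,Y_2$ are contractions, so is the selected matrix $Y$. By convexity, for each $k\in\{1,2\}$ we can replace the nonzero singular values of $Y$ by signs without decreasing $n_k$. Apply the same selection to these two signed matrices. Their average has coefficients in $\{0,\pm1\}$ in the singular bases of $Y$. We obtain a partial isometry $U$ with

$$n_1(U)\ge1/9,\qquad n_2(U)\ge1/9,\qquad \operatorname{rank}U\le\operatorname{rank}Y_1+\operatorname{rank}Y_2. \tag{11}$$

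For $G=T^{-1}(U)$, we have $D_T(G)=G$ and $\langle G,G\rangle=\operatorname{rank}U$.

By (1), there are unit vectors $u,v$ with $\|T^{-1}(uv^\top)\|_*=\|T\|$. Use $Y_1=uv^\top$ and a matrix unit $Y_2$, with seminorms $\|T^{-1}(\cdot)\|_*/\|T\|$ and $\mathsf n(T^{-1}(\cdot))$. Then (11) gives a $G$ with $T(G)$ a partial isometry and

$$1/\rho(G)\ge\|T\|/162. \tag{12}$$

**Part (a).** If $\beta\le4$, (12) suffices. Otherwise, let $U_0$ attain $\beta$, and put $U_1=(I-uu^\top)U_0(I-vv^\top)$. Since $\|U_0-U_1\|_F\le\sqrt2$ and $\mathsf n\le\|\cdot\|_F$,

$$\mathsf n(T^{-1}(uv^\top+U_1))\ge\beta-1-\sqrt2\ge\beta/3.$$

Replace the nonzero singular values of $U_1$ by signs without decreasing the left side. The result is a partial isometry $U$ with $u^\top U=0$ and $Uv=0$. For $\delta>0$, the gradient $G=T^{-1}(uv^\top+\delta U)$ has $D_T(G)=T^{-1}(uv^\top+U)$. As $\delta\to0$, we have $\langle G,D_T(G)\rangle\to1$ and $\|G\|_*\to\|T\|$. Thus $1/\rho(G)\ge\|T\|\beta/4$ for small $\delta$.

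**Part (b).** A uniform $m\times n$ sign matrix $Z$ satisfies $\mathbb E\|Z\|_2\le\sqrt{\pi/2}\,(\sqrt m+\sqrt n)\le\sqrt{2\pi d/s}$, by the standard Gaussian bound and Jensen's inequality. The same holds for $T(Z)$ with $s_T$ in place of $s$. Hence some sign matrix satisfies

$$\sqrt{s/d}\,\|Z\|_2+\sqrt{s_T/d}\,\|T(Z)\|_2\le2\sqrt{2\pi},$$

and so $\|Z\|_2\|T(Z)\|_2\le2\pi d/\sqrt{ss_T}$. Since $\|Z\|_*\ge d/\|Z\|_2$, the contraction $Y_1=T(Z)/\|T(Z)\|_2$ has $\|T^{-1}(Y_1)\|_*\ge\sqrt{ss_T}/7$.

Apply (11) to $Y_1$ and a contraction $Y_2$ attaining $\|T^{-1}\|$. As $\operatorname{rank}U\le s_T$, this gives $1/\rho(G)\ge\sqrt{s/s_T}\,\|T^{-1}\|/567$. The larger of this bound and (12) is at least their geometric mean, which proves (b). □

### C.2 An objective with constant observed gradient

**Lemma C.2.** *Let $\|G\|_*=2\epsilon$, $\rho=\rho(G)\le1$, and $\epsilon^2\le L\Delta/32$. Suppose a deterministic method starts at zero and stays on $\mathbb RD_T(G)$ while all observed gradients equal $G$. In each of the following cases, some $f$ satisfying Assumption 2.1 has $\nabla f(W_t)=G$ for all $t\le K$:*

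*(i) the method sees only gradients, and $K\le L\Delta/(16\epsilon^2\rho^2)$;*

*(ii) the method also sees function values, and $2^K\le1/(2\rho)$.*

*If $\mathsf n$ is the largest line norm and $\epsilon^2\le L\Delta/(32s)$, then $f$ also satisfies Assumption 2.2.*

*Proof.* Put $D=D_T(G)/\mathsf n(D_T(G))$, so that $\langle G,D\rangle=2\epsilon\rho$. Choose $\Phi$ with $\|\Phi\|_*=\langle\Phi,D\rangle=1$. For the spectral norm, use a top singular pair of $D$. For the line norm, use $D$ restricted to a line of largest norm.

Let $\psi(y)=y$ for $y\ge-\Delta/2$. Let $\psi'$ be linear on $[-3\Delta/2,-\Delta/2]$, rising from $0$ to $1$, and zero below that interval. Set

$$F(W)=\langle G,W\rangle+\phi(\langle\Phi,W\rangle),\qquad f=\psi\circ F,$$

where $\phi(0)=0$, $|\phi'|\le2\epsilon$, and $\phi'$ is $(L/2)$-Lipschitz. Then $f(0)-\inf f\le\Delta$ and $\|\nabla F\|_*\le4\epsilon$. The chain rule gives

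$$|\langle\nabla f(W+V)-\nabla f(W),Z\rangle|\le\frac L2|\langle\Phi,V\rangle||\langle\Phi,Z\rangle|+\frac{16\epsilon^2}{\Delta}\|V\|_2\|Z\|_2.$$

This proves both smoothness assertions. It remains to choose $\phi$ so that $\phi'(\tau)=0$ and $F(\tau D)\ge-\Delta/2$ at each queried point $\tau D$.

**Case (i).** Answer every query with $G$, and let $\mathcal X$ be the set of the first $K$ positions $\tau$. Define

$$\phi'(\tau)=-\min\{2\epsilon\rho,\ (L/2)\operatorname{dist}(\tau,\mathcal X)\}.$$

The derivative of $\tau\mapsto F(\tau D)$ is the maximum of at most $K$ tent functions, each of area $8\epsilon^2\rho^2/L$. Hence $|F(\tau D)|\le\Delta/2$ for all $\tau$.

**Case (ii).** Put $\delta=\Delta/2$ and $\tau_0=\delta/(2\epsilon\rho)$. At position $\tau$, answer with gradient $G$ and allow either function value

$$2\epsilon\rho\tau-\delta\lfloor\tau/\tau_0\rfloor\qquad\text{or}\qquad 2\epsilon\rho\tau-\delta\lfloor\tau/\tau_0\rfloor-\delta.$$

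Both are at least $-\delta$. Over all answer sequences, the first $K$ positions form a set $\mathcal X$ of at most $2^K-1$ points. For each integer $k$, choose an open subinterval of $(k\tau_0,(k+1)\tau_0)$ of length $\tau_02^{-K}$ that misses $\mathcal X$. Let $-\phi'$ be a symmetric tent of area $\delta$ on each chosen interval, and zero elsewhere.

The tents have height $4\epsilon\rho2^K\le2\epsilon$ and slope at most $4\epsilon^2/\delta\le L/2$. At every point of $\mathcal X$, $\phi'$ vanishes and $F(\tau D)$ is one of the two allowed values.

In both cases, induction on $t$ shows that the run on $f$ queries only positions in $\mathcal X$ and observes $G$ through time $K$. □

### C.3 The complexity bounds

*Proof of Theorem 3.2.* Take $\alpha_t=0$ and $\eta_t=\eta=\epsilon/(L\|T\|\|T^{-1}\|^2)$. If $\|G_t\|_*>\epsilon$, smoothness and (1) give

$$f(W_t)-f(W_{t+1})\ge\eta\|T(G_t)\|_*-\frac{L\eta^2}{2}\|T^{-1}\|^2>\frac{\epsilon^2}{2L\kappa(T)^2}.$$

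Hence $K_T\le\lceil2\kappa(T)^2L\Delta/\epsilon^2\rceil$.

If all observed gradients equal $G$, the momentum is a positive multiple of $G$, so Muse stays on $\mathbb RD_T(G)$. Lemmas C.1(a) and C.2(i), with the spectral norm, give the reverse bound. Therefore

$$K_T\asymp\kappa(T)^2L\Delta/\epsilon^2, \tag{13}$$

and Theorem 3.1 yields (4).

For (5), take $G$ from Lemma C.1(b), scaled to $\|G\|_*=2\epsilon$. In suitable orthonormal bases, $T(G)$ is a multiple of $\begin{pmatrix}I_k&0\\0&0\end{pmatrix}$. If every matrix input of $\Psi_t$ equals $T(G)$, its output is fixed by every orthogonal pair that fixes $T(G)$. Sign changes on the zero rows and zero columns force three output blocks to vanish. The remaining block commutes with all $k\times k$ orthogonal matrices, so it is scalar.

Every spectral method, with or without function values, therefore stays on $\mathbb RG=\mathbb RD_T(G)$. Without function values, Lemma C.2(i) gives $K\gtrsim\sqrt{s/s_T}\,\kappa(T)L\Delta/\epsilon^2$. Theorem 3.1 now gives (5). □

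## D PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

Beke et al. (2026) proved that every idempotent Schur multiplier is a finite signed sum of contractive ones. The contractive ones are the equality patterns (Livshits, 1995). We use their result in the following form.

**Theorem D.1** (Beke et al., 2026). *If $S\subseteq\mathbb N\times\mathbb N$ has finite mask norm, then*

$$\mathbf 1_S(i,j)=\sum_{l=1}^k\pm\mathbf 1\{g_l(i)=h_l(j)\}$$

*for some finite $k$ and integer-valued functions $g_l,h_l$.*

For any $\gamma_0$, the block-diagonal union of all finite patterns of mask norm at most $\gamma_0$ again has mask norm at most $\gamma_0$. Applying Theorem D.1 to this union shows that one number $k(\gamma_0)$ of tests suffices for all of them.

*Proof of Theorem 3.3.* Conditions 1 and 3 are equivalent by (13). Conditions 3 and 4 are equivalent by Theorem 3.1. Condition 1 implies 2 by inclusion of the objective classes.

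**2 implies 4.** Let $C$ be the constant in the rate. Take $\mathsf n$ to be the largest line norm, put $\epsilon^2=L\Delta/(32s)$, and take $G$ from Lemma C.1(a). Either $\rho(G)>1$, or Lemma C.2(i) gives $1/\rho(G)^2\le16C$. Thus $\|T\|\beta$ is bounded on $\mathcal T$. Both factors are at least one, so each is bounded.

If a native line contains $k$ entries with no two on a common represented line, their indicator matrix shows that $k\le\beta^2$. As in Lemma B.3, every line is therefore covered by at most $\nu=\max\{\|T\|,\beta\}^2$ lines of the other layout. Giving each covering line weight $1/\nu$ defines a $\nu^2$-pointer system. Lemma B.4 gives $N(T)\le132\nu^2$, and Lemma B.1 gives $\gamma(T)\le\|T\|$.

**4 implies 5.** Suppose $N(T)\le N_0$ and $\gamma(T)\le\gamma_0$. Membership in each agreement set of a minimal cover is determined by $k(\gamma_0)$ equality tests. Run all of these tests, at most $N_0k(\gamma_0)$ in total, and select the first relabeling with which the entry agrees.

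**5 implies 3.** Masking by one equality test is a block-diagonal compression, so it has norm at most $1$. The complementary mask has norm at most $2$. An outcome string with $l$ failed tests thus defines a set of mask norm at most $2^l$, contained in an agreement set. These sets partition the entries. Lemma B.1 gives

$$\max\{\|T\|,\|T^{-1}\|\}\le\sum_{l=0}^k\binom kl2^l=3^k. \tag{14}$$

**Condition 6.** The method used for the upper bound in (13) is spectral, so 3 implies 6. Conversely, assume 6 with constant $C$, and take $\epsilon^2=L\Delta/32$. Some spectral method with function values then succeeds with $K\le32C$. For the gradient of Lemma C.1(b), this method stays on $\mathbb RD_T(G)$, as shown in Appendix C.3. Lemma C.2(ii) forces $1/(2\rho(G))<2^{32C}$. Hence $\sqrt{s/s_T}\,\kappa(T)$ is bounded, which gives 3 when $s_T/s$ is bounded. □

*Proof of Corollary 3.4.* The proof of (14) does not use finiteness, so every finite program preserves boundedness in both directions.

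Conversely, suppose $T$ maps the bounded matrices onto themselves. Matrix entries are continuous functionals, so the closed graph theorem shows that $\|T\|$ and $\|T^{-1}\|$ are finite. Put $\nu=2\max\{\|T\|,\|T^{-1}\|\}^2$. On any line, choose a maximal set of entries with no two on a common line of the other layout. It has at most $\nu/2$ elements, and their lines in the other layout cover the given line. Weights $1/\nu$ on these covers form a $\nu^2$-pointer system.

By Lemma B.4, every finite set of entries is covered by $\lfloor132\nu^2\rfloor$ relabelings. Such a cover amounts to giving each entry a color and one of the two ways to match its native lines with its represented lines. The only constraints are that links of one color do not clash. Each entry has finitely many choices, and each constraint involves two entries. Compactness therefore gives a finite cover of all entries.

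The sign average in Lemma B.1 applies to finitely supported $X$. Passing to finite sections shows that every agreement set has mask norm at most $\|T\|$. Theorem D.1 expresses each set in the cover through finitely many equality tests, and these tests form the required program. □
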